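\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\Loss}{\mathsf{L}}
\newcommand{\st}{\mathsf{s}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Emb}{\mathrm{Emb}}
\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\renewcommand{\labelenumi}{{\upshape(\roman{enumi})}}

\title{Weight decay creates exponentially many critical points\\ in nonlinear residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

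\begin{abstract}
The subject of this paper is the set of critical points of a nonlinear continuous-depth residual network trained with weight decay $\lambda$. For $\lambda=0$ and sufficiently wide layers, all critical points are known to be global minima. It is shown that for small $\lambda>0$ there are at least $e^{c/\lambda}$ isolated critical points. This holds in every dimension $d\ge2$, for any three or more distinct inputs and almost all labels, and it covers the plain residual network with the usual smooth activations. For smooth kernel layers a matching upper bound is proved: with random labels, the logarithm of the number of critical points with training loss at most $u$ is of order $\sqrt u/\lambda$. In the plane, $e^{c/\lambda}$ local minima have training loss bounded away from zero. Non-global local minima also occur in every higher dimension, even at infinite width. For inputs on the unit sphere of $\R^d$, $d\ge5$, there are at least two local minima for each smooth structure on $S^{d+1}$.
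\end{abstract}

\section{Introduction}

This paper studies what a small amount of regularization does to the critical points of a deep nonlinear network. For linear networks the question was raised by Taghvaei, Kim and Mehta~\cite{TKM}. They showed that the unregularized continuous-depth problem has only global minima (cf.~\cite{HM}), reduced the regularized problem to a characteristic equation, and found numerically that a planar rotation target has several branches of solutions. Their branches are indexed by a winding number, and all but one end in a fold as the regularization grows. That example is the starting point here.

\newP{Problem} The data are $N$ inputs $X_0=(X_0^1,\dots,X_0^N)$ and $N$ labels $Z=(Z^1,\dots,Z^N)$ in $\R^d$. Both belong to the configuration space
\[
M:=\{X\in(\R^d)^N : X^i\ne X^j\text{ for }i\ne j\}.
\]
The task is to learn a map that sends each input to its label.

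\newP{Solution architecture} The network is
\begin{equation}\label{eq:net}
\frac{\ud X_t^i}{\ud t}=v_t(X^i_t),\qquad v_t(x):=A_t\Phi(x),\qquad t\in[0,1].
\end{equation}
The feature map $\Phi$ takes values in a separable Hilbert space $\mathcal F$. It is $C^4$, and its derivatives of orders one to four are bounded. The weight $A_t:\mathcal F\to\R^d$ is linear, with Frobenius norm $|A_t|$, and the flow of $v_t$ is denoted by $\phi_t$. The choice $\Phi(x)=x$ is the model of~\cite{TKM}. The choice $\Phi(x)=(1,\sigma(x))$ is the plain residual network $\dot x=W_t\sigma(x)+b_t$. An infinite-dimensional $\mathcal F$ gives the infinitely wide layers of~\cite{BPV}. The objective, defined for $A\in L^2$, is
\begin{equation}\label{eq:J}
\J[A]=\frac\lambda2\|A\|^2+\Loss[A],\qquad \|A\|^2:=\int_0^1|A_t|^2\ud t,\qquad \Loss[A]:=\frac12|X_1-Z|^2 .
\end{equation}
Here $\J$ is called the cost and $\Loss$ the training loss.

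For $\lambda=0$, wide nonlinear networks behave like linear ones: every critical point is a global minimum~\cite{BPV}; see~\cite{Lu} for a mean-field counterpart. Less is known with regularization. Daudin and Delarue~\cite{DD} prove generic uniqueness and stability of the global minimizer under an entropic penalty. Bottman, Cooper and Lerario~\cite{BCL} study which penalties make the loss a Morse function. Individual spurious minima caused by weight decay appear in~\cite{Shamir,Ziyin}.

A different line of work, by analogy with spin glasses, predicts exponentially many critical points, with a Morse index that grows with the loss~\cite{Dauphin,Choro}. The derivation in~\cite{Choro} uses independence assumptions that networks do not satisfy~\cite{ChoroOpen}. Rigorous exponential counts are available for single-neuron models~\cite{Auer,MBB}. I am not aware of one for a deep residual network with generic data.

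This paper makes three contributions. Theorem~\ref{thm:lower} gives an exponential lower bound on the number of critical points, index by index, assuming only controllability. Theorem~\ref{thm:sharp} shows that for kernel layers the exponent has the right order, and finds the order of the training loss at which each of these indices first appears. Theorems~\ref{thm:min} and~\ref{thm:emb} produce non-global local minima in every dimension $d\ge2$.

The methods come from the study of geodesics. Counting geodesics through the homology of a loop space goes back to Morse and Serre, with exponential bounds due to Gromov~\cite{Gromov} and a sub-Riemannian version of Serre's theorem in~\cite{BL}. Averaging the count over endpoints is due to Berger and Bott~\cite{BB}. Minimizing in a braid class is familiar from the $N$-body problem~\cite{Mont}. Two new difficulties arise here. First, the endpoint in~\eqref{eq:J} is free, so the domain is contractible and every homology class eventually dies. The classes must be detected at costs of order $1/\lambda$, far above the barrier that protects them. Second, $M$ is not compact, and the upper bound must be uniform as samples approach each other.

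\section{Hamilton's formulation and the characteristic equation}

\begin{definition}
The Hamiltonian of~\eqref{eq:J}, for a state $X$, a co-state $Y\in(\R^d)^N$ and a weight $B$, is
\[
\mathsf H(X,Y,B)=\sum_{i}Y^i\cdot B\Phi(X^i)-\frac\lambda2|B|^2 .
\]
\end{definition}

For given weights the co-state solves $\dot Y^i_t=-Dv_t(X^i_t)^\top Y_t^i$ with $Y_1=Z-X_1$, and
\begin{equation}\label{eq:grad}
\nabla\J[A]_t=-\frac{\partial\mathsf H}{\partial B}(X_t,Y_t,A_t)=\lambda A_t-\sum_iY^i_t\,\Phi(X^i_t)^\top .
\end{equation}
Suppose $\lambda=0$ and the vectors $\Phi(X_0^i)$ are linearly independent. A critical point then has $Y_0=0$, hence $Y_1=0$, so it is a global minimum. This is the known result recalled above.

For $\lambda>0$ put $P=Y/\lambda$. A critical point satisfies Hamilton's equations
\begin{equation}\label{eq:ham}
\dot X^i_t=v_t(X^i_t),\qquad \dot P^i_t=-Dv_t(X_t^i)^\top P^i_t,\qquad A_t=\sum_iP^i_t\,\Phi(X^i_t)^\top .
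\end{equation}
The next proposition collects standard facts. It is proved in Appendix~\ref{app:ham}.

\begin{proposition}\label{prop:ham}
Let $\lambda>0$.
\begin{enumerate}
\item For every $P_0$, equation~\eqref{eq:ham} has a solution on $[0,1]$, and $|A_t|$ is constant along it.
\item The critical points of $\J$ are in bijection with the solutions $P_0\in\R^{Nd}$ of the characteristic equation
\begin{equation}\label{eq:char}
\Xi_\lambda(P_0):=X_1+\lambda P_1=Z .
\end{equation}
\item For almost every $Z$, all critical points are nondegenerate and the global minimizer is unique.
\end{enumerate}
\end{proposition}

In the linear case $\Xi_\lambda$ has a closed form~\cite{TKM}. The solutions of~\eqref{eq:char} are counted below without one.

\section{Critical points}

\newP{Assumption} Throughout, $d\ge2$, $N\ge3$, and the following controllability property holds.
\begin{itemize}
\item[] {\bf Property P1:} For any distinct points $x^1,\dots,x^n$, there are weights of arbitrarily small norm at which the map $A\mapsto(\phi_1(x^j),D\phi_1(x^j))_{j\le n}$ has a surjective derivative.
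\end{itemize}
Linear networks do not have this property. The next two examples do (Appendix~\ref{app:P1}).

\begin{example}[Plain layers]\label{ex:plain}
Let $\Phi(x)=(1,\sigma(x_1),\dots,\sigma(x_d))$, where $\sigma$ is real analytic and some derivative of $\sigma$ is integrable and not identically zero. This includes tanh, the logistic function, softplus, GELU and SiLU. No relation between $d$ and $N$ is needed.
\end{example}

\begin{example}[Kernel layers]\label{ex:kernel}
Let $\langle\Phi(x),\Phi(x')\rangle=\int\cos(\omega\cdot(x-x'))\rho(\omega)\ud\omega$, with $\rho$ even, continuous and positive. This includes the Gaussian kernel and the sufficiently smooth Mat\'ern kernels.
\end{example}

Fix the inputs $X_0\in M$ and a compact set $\cZ\subset M$ of labels. In Theorems~\ref{thm:lower}, \ref{thm:sharp} and~\ref{thm:min}(i), the positive constants $c,c',C,\lambda_0,u_0$ depend only on $\Phi$, $X_0$ and $\cZ$.

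\begin{theorem}\label{thm:lower}
Let $0<\lambda\le\lambda_0$. For almost every $Z\in\cZ$ and every integer $0\le k\le c/\lambda$, the functional $\J$ has at least $\frac12(N-1)^k$ nondegenerate critical points of Morse index $k(d-2)$ and cost at most $C\lambda(k+1)^2$. In particular it has at least $e^{c'/\lambda}$ critical points.
\end{theorem}

\begin{proof}(Sketch)
The last sample can be moved around any of the other $N-1$ along a $(d-2)$-sphere of loops. A word of $k$ such moves is a cycle of dimension $k(d-2)$, made of interpolating networks of norm $O(k)$. These cycles are independent in the homology of the loop space of $M$. To undo one, the output must leave a neighborhood of $Z$, which costs a fixed amount of training loss. Steering the output back costs only $O(\lambda k)$. An excision argument turns this comparison into a Morse inequality. The full proof is in Appendices~\ref{app:words} and~\ref{app:lower}.
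\end{proof}

\begin{remark}
The cutoff $k\le c/\lambda$ plays the role of the folds in~\cite[Example~1]{TKM}. The single winding number of that example is replaced by a word in $N-1$ non-commuting letters.
\end{remark}

\begin{remark}
For the Euler discretization of~\eqref{eq:net}, the critical point equations are the symplectic Euler scheme for~\eqref{eq:ham}. This scheme converges in $C^1$ on compact sets, so nondegenerate solutions of~\eqref{eq:char} persist. For given $\lambda$ and $Z$, the total count therefore also holds at every sufficiently large finite depth.
\end{remark}

Let $\cN(u)$ be the number of critical points with training loss at most $u$.

\begin{theorem}\label{thm:sharp}
Consider kernel layers with $\int|\omega|^{4N}\rho(\omega)\ud\omega<\infty$. Let $\lambda>0$ and $C\lambda^2\le u\le u_0$.
\begin{enumerate}
\item For almost every $Z\in\cZ$ and every integer $0\le k\le c\sqrt u/\lambda$, at least $(N-1)^k$ critical points have index $k(d-2)$ and training loss at most $u$.
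\item $\displaystyle\int_{\R^{Nd}}\cN(u)\ud Z\le e^{C\sqrt u/\lambda}$.
\item For every $Z$, each critical point with training loss at most $u$ has index at most $C\sqrt u/\lambda$.
\end{enumerate}
Consequently, if $Z$ is random in $\cZ$ with density at most $D$, then with probability at least $1-De^{-\sqrt u/\lambda}$,
\[
c'\,\frac{\sqrt u}{\lambda}\;\le\;\log\cN(u)\;\le\;(C+1)\,\frac{\sqrt u}{\lambda}.
\]
\end{theorem}

\begin{proof}(Sketch)
The weights of a critical point obey a closed quadratic differential equation, which is $\dot A=AA^\top-A^\top A$ in the linear case. For nonlinear features this equation loses a derivative. An interpolation inequality, uniform over all positions of the samples, recovers it. As a result $\Xi_\lambda$ is $e^{C(1+\ell)}$-Lipschitz on the set where $\|A\|\le\ell$, and the area formula gives (ii). The same inequality bounds the second variation. The full proof is in Appendix~\ref{app:sharp}.
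\end{proof}

For $d\ge3$ and $k$ between a large constant and a small multiple of $1/\lambda$, parts (i) and (iii) show that the least training loss of a critical point of index $k(d-2)$ is of order $\lambda^2k^2$. Thus exponential growth and a relation between index and loss both hold in this model, and both are produced by the regularization.

The remaining results concern local minima.

\begin{theorem}\label{thm:min}
\leavevmode
\begin{enumerate}
\item Let $d=2$ and $0<\lambda\le\lambda_0$. For every $Z\in\cZ$ and every integer $k$ with $C\le k\le c/\lambda$, there are at least $(N-1)^k$ local minima with
\[
\Loss\ge c'\lambda^2k^2,\qquad \J\le C\lambda k^2 .
\]
On the other hand $\min\J\le C\lambda$.
\item Let $d\ge3$, let $g$ be a smooth orientation-preserving diffeomorphism of $\R^d$, and let $x^1,\dots,x^m$ be distinct points. Take the $N=m(d+1)$ inputs $x^j$ and $x^j+\epsilon e_a$, $1\le a\le d$, with labels given by $g$. If $\epsilon>0$ is small, then for all data in a neighborhood of these and all small $\lambda>0$ there are at least $2^m$ local minima.
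\end{enumerate}
\end{theorem}

\begin{proof}(Sketch)
In the plane the trajectories of the samples form a braid, and $\J$ is minimized separately in each braid class. In higher dimension a tight cluster carries a frame. A full turn of this frame cannot be undone at bounded norm while the data stay fitted. The full proof is in Appendix~\ref{app:min}.
\end{proof}

With $k=\lfloor c/\lambda\rfloor$, part (i) gives exponentially many local minima whose training loss stays bounded away from zero as $\lambda\downarrow0$. In part (ii), Proposition~\ref{prop:ham}(iii) shows that for almost all labels at most one of the minima is global.

For the last result let $S\subset\R^d$ be a compact smooth submanifold, possibly with boundary. Let $\Emb(S)$ be the space of its smooth embeddings in $\R^d$ that are isotopic to the inclusion. Given $g\in\Emb(S)$ and an input distribution $p_0$ on $S$, the loss in~\eqref{eq:J} is replaced by $\Loss[A]=\frac12\int|\phi_1-g|^2\ud p_0$.

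\begin{theorem}\label{thm:emb}
Consider kernel layers with $\rho(\omega)=(1+|\omega|^2)^{-s}$, $s>d/2+4$. For every integer $n\le|\pi_1\Emb(S)|$ there is $\epsilon>0$ with the following property. If the support of $p_0$ is $\epsilon$-dense in $S$, then $\J$ has at least $n$ local minima for all small $\lambda>0$. If $g$ is sufficiently $C^\infty$-close to the inclusion, at most one of these $n$ is global.
\end{theorem}

The proof is in Appendix~\ref{app:emb}. The theorem covers the population loss as well as all large samples.

\begin{example}[Noisy surface]
Let $d\ge5$ and let $S$ be a closed tubular neighborhood of a closed oriented surface $\Sigma$. Over a small disc $\Delta\subset\Sigma$, rotate the normal discs by a smooth map $h:[0,1]\times\Delta\to SO(3)$. Take $h$ equal to $I$ near the boundary and representing $j\in\mathbb Z=\pi_3SO(3)$. This is a loop of embeddings. Its Jacobian along $\Sigma$ is a map $S^1\times\Sigma\to SO(d)$, whose class in $H_3(SO(d);\mathbb Q)$ is $j$ times a nonzero class. So $\pi_1\Emb(S)$ is infinite. For $p_0$ with support $S$, the number of local minima tends to infinity as $\lambda\downarrow0$.
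\end{example}

\begin{example}[Sphere]
Let $S=S^{d-1}$ with $d\ge5$. Restriction of embeddings from the unit ball to $S$ is a fibration~\cite{PalaisEmb}. The orientation-preserving embeddings of the ball form a space homotopy equivalent to $SO(d)$. The fiber is the group of diffeomorphisms of the ball that fix $S$ pointwise. Its group of components is the group $\Theta_{d+1}$ of oriented smooth structures on $S^{d+1}$~\cite{Cerf}. A full rotation is a nontrivial loop in $\Emb(S)$, as the tangent frame at one point shows. The homotopy exact sequence therefore gives
\[
|\pi_1\Emb(S^{d-1})|=2\,|\Theta_{d+1}| .
\]
By the computations of Kervaire and Milnor~\cite{KM}, uniform inputs on the sphere yield at least $56$ local minima for $d=6$ and at least $1984$ for $d=10$.
\end{example}

\section{Conclusion}

The sensitivity to regularization observed in~\cite{TKM} is present in every network of the form~\eqref{eq:net} that has Property P1, and its size is exponential. For smooth kernel layers the order of the exponent is $\sqrt u/\lambda$.

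Three questions are left open. The dependence of the constants on $N$ and $d$ has not been determined. For $d\ge3$ the local minima found here have small training loss, and it is not shown that minima with large loss exist. Finally, the results do not say how often gradient descent from a small initialization reaches a non-global minimum.

\section{Appendix}

\newP{Notation} The norm $\|f\|_r$ is the largest supremum norm of the derivatives of $f$ of orders $0,\dots,r$. Homology has rational coefficients. Constants $c,C$ may change from line to line.

Let $A^1,\dots,A^n$ be weights with norms at most $\alpha_1,\dots,\alpha_n>0$. Their \emph{concatenation} runs them in turn, with the $j$-th sped up to last a time $\tau_j=\alpha_j/\sum_i\alpha_i$. Its squared norm is $\sum_j\|A^j\|^2/\tau_j$, so its norm is at most $\sum_j\alpha_j$. For fixed $\alpha_j$ it depends continuously on the $A^j$.

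Three classical results are used.
\begin{itemize}
\item[(M)] \emph{Morse inequality}~\cite{Palais}. Let $f$ be a $C^3$ function on a Hilbert space satisfying the Palais--Smale condition. Let $b<a$ be regular values, and suppose the critical points with values between them are nondegenerate. Then these points are finite in number, and at least $\dim H_q(\{f<a\},\{f<b\})$ of them have index $q$.
\item[(L)] \emph{Loops of configurations}~\cite{FN,BS}. Forgetting the last point makes $M$ a fiber bundle with a section. Its fiber is homotopy equivalent to a wedge of $N-1$ spheres $S^{d-1}$, and the homology of the loop space of the fiber injects into $H_*(\Omega M)$. For $d\ge3$ the former is the free associative algebra, under concatenation, on the classes of $N-1$ maps $S^{d-2}\to\Omega M$. For $d=2$, counterclockwise loops of the last point around each of the others freely generate a subgroup of $\pi_1M$.
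\item[(R)] \emph{Rank condition} (the main step in the Chow--Rashevskii theorem, \cite[Chapter~3]{ABB}). Suppose the Lie algebra generated by a family of smooth vector fields spans every tangent space of an $n$-manifold. Then for each point $x$ there are $f_1,\dots,f_n$ in the family, and arbitrarily small $s\in\R^n$, at which $s\mapsto e^{s_nf_n}\circ\cdots\circ e^{s_1f_1}(x)$ has rank $n$.
\end{itemize}

\subsection{Compactness and proof of Proposition~\ref{prop:ham}}\label{app:ham}

Since $\Phi$ is Lipschitz, the flow exists and consists of diffeomorphisms. In particular $X_t\in M$. The implicit function theorem, applied to the integral form of~\eqref{eq:net}, shows that $(x,A)\mapsto\phi_1(x)$ is $C^4$.

Let $\|A\|\le R$ and let $x$ range over a compact set. By Gronwall's inequality $\phi_t$, $D\phi_t$ and $D^2\phi_t$ are bounded, and $\phi_t$, $D\phi_t$ are uniformly $\frac12$-H\"older in $t$. The Arzel\`a--Ascoli theorem and passage to the limit in the integral equation give
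\begin{equation}\label{eq:weak}
A^n\rightharpoonup A\text{ in }L^2\quad\Longrightarrow\quad(\phi^n_t,D\phi^n_t)\to(\phi_t,D\phi_t)\ \text{ locally uniformly in }(t,x).
\end{equation}
Hence $\J$ is weakly lower semicontinuous and attains its minimum.

For a variation $V$ put $w_t=V_t\Phi$. The variation of the state solves
\begin{equation}\label{eq:xi}
\dot\xi^i=Dv_t(X^i_t)\xi^i+w_t(X^i_t),\qquad\xi_0=0 .
\end{equation}
Then $\frac{\ud}{\ud t}(Y\cdot\xi)=\sum_iY^i\cdot w_t(X^i)$, and the derivative of $\Loss$ is $-Y_1\cdot\xi_1$. This proves~\eqref{eq:grad}. By~\eqref{eq:weak}, the sum in~\eqref{eq:grad} maps weakly convergent sequences to strongly convergent ones. So $\J$ satisfies the Palais--Smale condition, and its Hessian is $\lambda I$ plus a compact operator.

(i) For a vector field $f$ define $m_t(f)=\sum_iP_t^i\cdot f(X_t^i)$ and $[v,f]=Df\,v-Dv\,f$. Equation~\eqref{eq:ham} gives $\langle A_t,B\rangle=m_t(B\Phi)$ and $\frac{\ud}{\ud t}m_t(f)=m_t([v_t,f])$. Therefore
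\begin{equation}\label{eq:EA}
\langle\dot A_t,B\rangle=m_t([v_t,B\Phi])\qquad\text{for all }B .
\end{equation}
Taking $B=A_t$ shows that $|A_t|$ is constant. It follows that $X$ and $P$ grow at most exponentially, so they exist on $[0,1]$.

(ii) A critical point determines its co-state, and $P_0=Y_0/\lambda$ solves~\eqref{eq:char}. Conversely, a solution of~\eqref{eq:char} defines weights whose co-state is $\lambda P$, and these are critical by~\eqref{eq:grad}. The two constructions are inverse to each other.

(iii) Let $V\ne0$ be in the kernel of the Hessian at a critical point. The induced variations $(\xi,\delta P)$ solve the linearization of~\eqref{eq:ham}, with $\xi_0=0$ and $\xi_1+\lambda\,\delta P_1=0$. If $\delta P_0$ were zero, the whole solution and $V$ would vanish. So $D\Xi_\lambda$ is singular, and by Sard's theorem $Z$ lies in a null set.

The function $Z\mapsto\min\J-\frac12|Z|^2$ is a minimum of affine functions, so it is differentiable almost everywhere. At a point of differentiability, $-X_1$ equals its gradient for every minimizer. This determines $X_1$ and $P_1$, and~\eqref{eq:ham} then determines $A$. \qed

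\subsection{Property P1 for Examples~\ref{ex:plain} and~\ref{ex:kernel}}\label{app:P1}

For kernel layers, the functions $\langle a,\Phi(\cdot)\rangle$ are exactly those with $\int|\hat f|^2/\rho<\infty$. Up to a constant factor, this integral is the least possible $|a|^2$. The space contains every polynomial multiple of a band-limited Schwartz function, so it can match any values and gradients at finitely many points. Thus P1 holds at $A=0$.

For plain layers the argument is of the type used in~\cite{CLT,AS}. Let $\mathfrak g$ be the Lie algebra generated by the fields $B\Phi$, and let $\bar{\mathfrak g}$ be its closure in $C^\infty(\R^d,\R^d)$. Brackets with the constant fields give $\sigma^{(n)}(x_b)\partial_a\in\mathfrak g$ for all $n,a,b$.

Let $\sigma^{(r)}$ be integrable and nonzero. Suppose a compactly supported distribution $T$ on $\R$ annihilates every $\sigma^{(n)}$. Then the analytic function $s\mapsto T(\sigma^{(r)}(\cdot+s))$ has zero Taylor series, so it vanishes. Taking Fourier transforms shows that the entire function $\hat T$ vanishes on an interval, so $T=0$. By the Hahn--Banach theorem, $f(x_b)\partial_a\in\bar{\mathfrak g}$ for every smooth $f$.

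In particular $\bar{\mathfrak g}$ contains the linear fields and $x_1^n\partial_1$. Its homogeneous polynomial fields of degree $n$ therefore form a space invariant under $GL^+(d)$. This space contains $(p\cdot x)^nq$ whenever $p\cdot q=1$, and such fields span all homogeneous fields of degree $n$. So $\bar{\mathfrak g}$ contains all polynomial fields. Hence $\mathfrak g$ attains any values and Jacobians at finitely many points. Lifting a field $f$ to the system $\dot x^j=f(x^j)$, $\dot G^j=Df(x^j)G^j$ respects brackets. Now (R) gives P1, with piecewise constant weights. \qed

\subsection{Realizing loops by weights}\label{app:words}

In the next lemma $O$ is either $M$, or the space of tuples $(x^j,G^j)_{j\le m}$ with distinct $x^j$ and $G^j\in GL^+(d)$. Weights act on the latter by $(x,G)\mapsto(\phi_t(x),D\phi_t(x)G)$. In both cases $O$ is a connected open subset of a Euclidean space. Let $E(X,A)$ be the endpoint of the trajectory from $X\in O$. Call $A$ \emph{regular at $X$} if $D_AE(X,A)$ is surjective. A concatenation is regular as soon as one piece is regular at its own starting point, because the later pieces act by diffeomorphisms.

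\begin{lemma}\label{lem:steer}
\leavevmode
\begin{enumerate}
\item Let $K\subset O$ be compact and $\epsilon>0$. There are $\eta>0$ and a bounded continuous map $\st(X,X')\in L^2$, defined for $X\in K$ and $|X'-X|\le\eta$, as follows. The weights $\st(X,X')$ are regular at $X$, and steer $X$ to $X'$ along a trajectory that stays within $\epsilon$ of $X$.
\item Let a continuous family of paths in $O$ with common endpoints be indexed by a compact space. It is homotopic, with fixed endpoints, to the family of trajectories of a continuous family of regular weights.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Regularity is an open condition in $X$. By P1 and compactness there are weights $A^1,\dots,A^n$ such that at each $X\in K$ one of them is regular. They can be taken so small that their trajectories from $K$ move by less than $\epsilon/2$. Let $\bar A$ be the concatenation of $A^1$, its reverse $-A^1_{1-t}$, $A^2$, its reverse, and so on. Then $E(X,\bar A)=X$ for all $X$, and $\bar A$ is regular at every point of $K$.

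Let $T_X$ be the adjoint of $D_AE(X,\bar A)$. The map $(X,q)\mapsto(X,E(X,\bar A+T_Xq))$ is injective on the compact set $K\times\{0\}$ and has invertible derivative there. So it is a diffeomorphism between neighborhoods of $K\times\{0\}$ and of the diagonal of $K$. Its inverse defines $q(X,X')$. Put $\st(X,X')=\bar A+T_Xq(X,X')$ and take $\eta$ small.

(ii) Let $K$ be the union of the paths, and let $2\epsilon$ be less than its distance to the complement of $O$. Divide $[0,1]$ into equal intervals on which every path moves by at most $\min(\eta,\epsilon)$. Concatenate the weights $\st$ between consecutive nodes. Each resulting trajectory is within $2\epsilon$ of the original path, so the straight-line homotopy stays in $O$.
\end{proof}

\newP{Setting for Theorems~\ref{thm:lower}, \ref{thm:sharp}(i) and~\ref{thm:min}(i)} Fix $\bar Z\in\cZ$ and an open ball $\cB$ about $\bar Z$ whose closure lies in $M$. By Lemma~\ref{lem:steer}(i) there is $\delta>0$ such that $\st(X,X')$ is defined, with trajectory in $\cB$, whenever $X$ and $X'$ are within $3\delta$ of $\bar Z$. Since $\cZ$ is compact, it suffices to treat labels with $|Z-\bar Z|\le\delta$. Put $\theta=\delta^2/2$.

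Let $\cP$ be the space of continuous paths in $M$ that start at $X_0$ and end in $\cB$. Since $\cB$ is contractible, prefixing a fixed path from $X_0$ to $\bar Z$ is a homotopy equivalence $\Omega M\to\cP$.

By Lemma~\ref{lem:steer}(ii) there are weights $A^0$ that steer $X_0$ to $\bar Z$. There are also maps $g_1,\dots,g_{N-1}:Q\to L^2$ whose trajectories from $\bar Z$ represent the generators in (L). Here $Q=S^{d-2}$ for $d\ge3$, and $Q$ is a point for $d=2$. Let $c_0$ bound the norms of $A^0$, the $g_j$ and $\st$. For a word $\mathbf j\in\{1,\dots,N-1\}^k$ define $G_{\mathbf j}:Q^k\to L^2$ as the concatenation of
\[
A^0,\ g_{j_1}(q_1),\ \dots,\ g_{j_k}(q_k),\ \st(\bar Z,Z).
\]
The construction and (L) give the following.

\begin{lemma}\label{lem:words}
All weights in the image of $G_{\mathbf j}$ have zero training loss and norm at most $c_0(k+2)$. The trajectories of the $(N-1)^k$ maps $G_{\mathbf j}$ define linearly independent classes in $H_{k(d-2)}(\cP)$.
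\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $Z$ be as in Proposition~\ref{prop:ham}(iii), and put $q=k(d-2)$. Choose $c$ and $\lambda_0$ so that
\begin{equation}\label{eq:small}
2\lambda c_0^2(k+2)\le\theta/2\qquad\text{whenever }\lambda\le\lambda_0,\ k\le c/\lambda .
\end{equation}
There are countably many critical values. Choose $a_*$ strictly between $\frac12\lambda c_0^2(k+2)^2$ and $\lambda c_0^2(k+2)^2$ such that all the levels $a_*-j\theta/2$, $j\ge0$, are regular. Define the open sets
\[
W_a=\{\J<a\},\qquad U_a=W_a\cap\{\Loss<2\theta\},\qquad V_a=W_a\cap\{\Loss>\theta\}.
\]
Weights in $U_a$ have $|X_1-\bar Z|<3\delta$, so their trajectories lie in $\cP$. Let $I_a$ be the image of $H_q(U_a)$ in $H_q(\cP)$. These spaces increase with $a$ and vanish for $a\le0$. By Lemma~\ref{lem:words}, $\dim I_{a_*}\ge(N-1)^k$. The main step is the inequality
\begin{equation}\label{eq:window}
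\dim\big(I_a/I_{a-\theta/2}\big)\le\dim H_q(W_a,W_{a-\theta}),\qquad a\le a_* .
\end{equation}

To prove it, let $\alpha\in H_q(U_a)$ map to zero in $H_q(W_a,W_{a-\theta})$. It suffices to show that the image of $\alpha$ in $H_q(\cP)$ lies in $I_{a-\theta/2}$. Put $U'=U_a\cap(W_{a-\theta}\cup V_a)$. The open sets $U_a$ and $W_{a-\theta}\cup V_a$ cover $W_a$, so excision gives
\[
H_q(U_a,U')\cong H_q(W_a,W_{a-\theta}\cup V_a).
\]
The class $\alpha$ vanishes in the group on the right. Hence it comes from $H_q(U')$.

Every $A\in U'$ satisfies $\frac\lambda2\|A\|^2<a-\theta$. If $a\le\theta$, then $U'$ is empty and $\alpha=0$. Otherwise concatenate each $A\in U'$ with $\st(X_1,Z)$, using the norm bounds $\sqrt{2(a-\theta)/\lambda}$ and $c_0$. The result has zero training loss. By~\eqref{eq:small}, its cost is less than
\[
a-\theta+c_0\sqrt{2\lambda a_*}+\tfrac12\lambda c_0^2\;\le\;a-\theta+2\lambda c_0^2(k+2)\;\le\;a-\theta/2 .
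\]
This defines a continuous map $U'\to U_{a-\theta/2}$. The appended part of each trajectory lies in $\cB$, so it can be retracted within $\cP$. The map therefore does not change the class in $H_q(\cP)$, which proves~\eqref{eq:window}.

By (M), the right side of~\eqref{eq:window} is at most the number of critical points of index $q$ with cost in $(a-\theta,a)$. Sum over $a=a_*-j\theta/2$. The left sides add up to $\dim I_{a_*}$, and each critical point is counted at most twice. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

The moment condition implies that $\Phi$ and its derivatives up to order $2N$ are bounded and continuous. Since $\rho>0$, the Gram matrix of $\Phi(X^1),\dots,\Phi(X^N)$ is positive definite on $M$.

\newP{Part (i)} Let $\gamma^2>0$ be a lower bound for the eigenvalues of the Gram matrix on $\cB$. Put $u_0=\theta/4$ and $\bar a=\gamma^2u/\lambda$. Choose a smooth $\psi$ with $\psi(s)=s$ for $s\le2u$, with $\psi'\ge1$, and with $\psi(\theta)\ge\bar a$. The functional $\tilde\J=\frac\lambda2\|A\|^2+\psi(\Loss)$ satisfies the Palais--Smale condition, for the same reason as $\J$. On $\{\tilde\J<\bar a\}$ one has $\Loss<\theta$, so the trajectories lie in $\cP$.

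A critical point of $\tilde\J$ in this set solves~\eqref{eq:ham} with $\lambda P_1=\psi'(\Loss)(Z-X_1)$. Since $|A_t|$ is constant,
\[
2\gamma^2\Loss\le\lambda^2|A_1|^2=\lambda^2\|A\|^2<2\lambda\bar a=2\gamma^2u .
\]
So $\Loss<u$, and $\tilde\J=\J$ near this point. For almost every $Z$ all such points are therefore nondegenerate.

Choose a regular value $a\in(\bar a/2,\bar a)$ of $\tilde\J$. If $c$ is small and $C$ is large, then $k\le c\sqrt u/\lambda$ and $u\ge C\lambda^2$ imply $c_0(k+2)\le\gamma\sqrt u/\lambda$. The maps $G_{\mathbf j}$ then take values in $\{\tilde\J<a\}$. By Lemma~\ref{lem:words}, this set has Betti number at least $(N-1)^k$ in degree $k(d-2)$. Now apply (M) with $b<0$.

\medskip
The upper bounds rest on the next lemma, a band-limited variant of Kergin interpolation~\cite{Kergin}. Its constant does not depend on the distances between the points.

\begin{lemma}\label{lem:interp}
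For each $n$ there is $C_n$ such that, for all $x^1,\dots,x^n,p^1,\dots,p^n\in\R^d$ and all $C^{n-1}$ vector fields $f$,
\[
\Big|\sum_ip^i\cdot f(x^i)\Big|\le C_n\Big|\sum_ip^i\,\Phi(x^i)^\top\Big|\;\|f\|_{n-1}.
\]
\end{lemma}

\begin{proof}
Let $\beta$ be a real even Schwartz function with $\beta(0)=1$, whose Fourier transform is nonnegative and supported in the unit ball. Then $h_0:=1-\beta$ is bounded away from zero outside any neighborhood of the origin. Put $h_a(x)=\sin x_a$ for $1\le a\le d$. Let $\chi$ be a smooth cutoff, supported in the unit ball and equal to one near the origin.

For a scalar function $f$ put $g=f-f(0)\beta$, so that $g(0)=0$. Then
\[
f=f(0)\beta+\sum_{a=0}^dh_af_a,\qquad f_0=\frac{(1-\chi)g}{h_0},\qquad f_a=\chi\,\frac{x_a}{\sin x_a}\int_0^1\partial_ag(sx)\ud s\quad(a\ge1),
\]
and $\|f_a\|_{r-1}\le C\|f\|_r$ for $r\ge1$ and $0\le a\le d$.

The following claim is proved by induction on $n$. There is a function $w$ that agrees with $f$ at the $n$ points, has spectrum in the ball of radius $n$, and satisfies $\|w\|_{L^2}\le C\|f\|_{n-1}$. The claim is invariant under translation, so let $x^1=0$. For $n=1$ take $w=f(0)\beta$. For $n>1$ let $w_a$ be the interpolant of $f_a$ at $x^2,\dots,x^n$, and take $w=f(0)\beta+\sum_ah_aw_a$. This agrees with $f$ at $x^2,\dots,x^n$. It also agrees at $0$, where every $h_a$ vanishes. Multiplication by $h_a$ is bounded on $L^2$ and increases the radius of the spectrum by at most one. This proves the claim.

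The density $\rho$ is bounded below on the ball of radius $n$. Applying the claim to each component of a vector field $f$ therefore gives $B$ with $B\Phi(x^i)=f(x^i)$ and $|B|\le C_n\|f\|_{n-1}$. The lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

\newP{Part (ii)} At a critical point $\lambda A_1=\sum_i(Z^i-X_1^i)\Phi(X^i_1)^\top$. Since $\Phi$ is bounded,
\begin{equation}\label{eq:ell}
\Loss\le u\quad\Longrightarrow\quad|A_t|\le\ell:=C\sqrt u/\lambda\ \text{ for all }t .
\end{equation}
One may assume $\ell\ge1$ and $\lambda\le1$. Let $\mathcal E$ be the set of $P_0$ with $|A_0|\le\ell$. It is an ellipsoid of diameter at most $C\ell$.

Take two solutions of~\eqref{eq:ham} with $P_0,P_0'\in\mathcal E$. By~\eqref{eq:EA},
\[
\langle\dot A_t-\dot A'_t,B\rangle=(m_t-m'_t)([v_t,B\Phi])+m_t'([v_t-v'_t,B\Phi]).
\]
The functional $m_t-m_t'$ is supported on at most $2N$ points, and its associated weight is $A_t-A'_t$. Also $\|[B'\Phi,B\Phi]\|_{2N-1}\le C|B'||B|$. Applying Lemma~\ref{lem:interp} to both terms gives
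\[
|\dot A_t-\dot A_t'|\le C\ell\,|A_t-A'_t|,\qquad\text{hence}\qquad|A_t-A_t'|\le e^{C\ell}|P_0-P_0'| .
\]
Equation~\eqref{eq:ham} also gives $|P_t|\le e^{C\ell}$ and
\begin{align*}
|\dot X-\dot X'|&\le C\ell|X-X'|+C|A-A'|,\\
|\dot P-\dot P'|&\le C\ell|P-P'|+C|P|\big(|A-A'|+\ell|X-X'|\big).
\end{align*}
By Gronwall's inequality, $\Xi_\lambda$ is $e^{C\ell}$-Lipschitz on $\mathcal E$. Proposition~\ref{prop:ham}(ii) and the area formula now give
\[
\int\cN(u)\ud Z\le\int_{\mathcal E}|\det D\Xi_\lambda|\ud P_0\le(C\ell)^{Nd}e^{CNd\ell}\le e^{C'\ell}.
\]

\newP{Part (iii)} Differentiate~\eqref{eq:net} twice in the direction $V$ and pair with $Y=\lambda P$. With $w$ and $\xi$ as in~\eqref{eq:xi},
\[
\nabla^2\J[V,V]=\lambda\|V\|^2+|\xi_1|^2-\lambda\int_0^1\sum_iP^i_t\cdot\big(2Dw_t(X^i_t)\xi^i_t+D^2v_t(X^i_t)[\xi^i_t,\xi^i_t]\big)\ud t .
\]
Divide $[0,1]$ into $n\ge\ell$ intervals of length $\tau=1/n$. The variations for which $\xi$ vanishes at every node form a subspace of codimension at most $nNd$.

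Take $V$ in this subspace, and let $I=[t_0,t_0+\tau]$ be one of the intervals. On $I$ one has $\xi^i_t=\zeta_t(X^i_t)$, where
\[
\zeta_t=\int_{t_0}^t(\phi_t\circ\phi_s^{-1})_*w_s\ud s
\]
and $(\cdot)_*$ is the push-forward of vector fields. Since $\ell\tau\le1$, the diffeomorphisms in this formula and their inverses have uniformly bounded derivatives of orders $1,\dots,N$. So $\|\zeta_t\|_{N-1}\le C\sqrt\tau\,\|V\|_{L^2(I)}$.

The integrand in the Hessian equals $m_t(2Dw_t\,\zeta_t+D^2v_t[\zeta_t,\zeta_t])$. By Lemma~\ref{lem:interp}, its integral over $I$ is at most $C(\ell\tau+\ell^2\tau^2)\|V\|^2_{L^2(I)}$ in absolute value. For $n=\lceil C'\ell\rceil$ with $C'$ large, the Hessian is therefore positive definite on the subspace. The index is at most $nNd$, and~\eqref{eq:ell} finishes the proof.

\medskip
The last assertion of the theorem follows from (i) with $k=\lfloor c\sqrt u/\lambda\rfloor$, and from (ii) by Markov's inequality. \qed

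\subsection{Proof of Theorem~\ref{thm:min}}\label{app:min}

\newP{Part (i)} The empty word gives $\min\J\le2\lambda c_0^2$. Assume~\eqref{eq:small} and fix a word $\mathbf j$ of length $k$. Let $D_{\mathbf j}$ be the set of weights with $\Loss\le\theta$ whose trajectory lies in the same component of $\cP$ as that of $G_{\mathbf j}$. These sets are disjoint by Lemma~\ref{lem:words}. They are weakly sequentially closed by~\eqref{eq:weak}, because the components of $\cP$ are open. So $\J$ has a minimizer $A$ on $D_{\mathbf j}$, and comparison with $G_{\mathbf j}$ gives $\|A\|\le c_0(k+2)$.

Suppose $\Loss[A]=\theta$. Appending $\st(X_1,Z)$ keeps the weights in $D_{\mathbf j}$ and removes the training loss. It raises the penalty by at most $\lambda c_0\|A\|+\frac12\lambda c_0^2\le\theta/2$. This contradicts minimality. Hence $\Loss[A]<\theta$, so $A$ is an interior point of $D_{\mathbf j}$ and a local minimum of $\J$.

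It remains to bound its training loss from below. Consider the net change of $\sum_{j<N}\arg(X^N_t-X^j_t)$ along the trajectory. Each letter contributes $2\pi$. The prefix and the position of the endpoint in the convex set $\cB$ contribute a bounded amount. So the change is at least $2\pi k-C$. Each argument turns at a rate at most $\mathrm{Lip}(v_t)\le C|A_t|$. Therefore $\|A\|\ge ck$ once $k$ is large. Finally, $\Phi$ is bounded on bounded sets, so at a critical point with $X_1\in\cB$,
\[
\lambda\|A\|=\lambda|A_1|\le C\sqrt{\Loss[A]} .
\]
This gives $\Loss[A]\ge c'\lambda^2k^2$.

\medskip
Part (ii) and Theorem~\ref{thm:emb} use a common lemma.

\begin{lemma}\label{lem:sep}
Let $O$ be open in a Banach space and let $\cB'\subset O$ be an open ball. Let $\Gamma$ assign to each $A$ a path in $O$ with a fixed starting point, so that weak convergence of weights implies uniform convergence of paths. Suppose that for some $R>0$:
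\begin{itemize}
\item[(a)] if $\|A\|\le R$ and $\Loss[A]=0$, then $\Gamma(A)$ ends in $\cB'$;
\item[(b)] there are $A^1,\dots,A^n$, of zero loss and norm less than $R$, whose paths are pairwise non-homotopic among paths ending in $\cB'$.
\end{itemize}
Then there is $b>0$ such that (a) holds with $\Loss[A]\le b$ in place of $\Loss[A]=0$. For any such $b$ and any $0<\lambda\le2b/R^2$, the functional $\J$ has a local minimum in each of the $n$ homotopy classes.
\end{lemma}

\begin{proof}
The existence of $b$ follows from weak compactness of the ball and~\eqref{eq:weak}. The set $\{\J\le\lambda R^2/2\}$ is weakly compact, and all its paths end in $\cB'$. The part of it in the class of $A^j$ is weakly closed and relatively open. A minimizer on this part has cost at most $\J[A^j]<\lambda R^2/2$. So it is an interior point, and hence a local minimum.
\end{proof}

\newP{Part (ii)} Let $O$ be the second space in Appendix~\ref{app:words}, and put $\Gamma(A)_t=(\phi_t(x^j),D\phi_t(x^j))_j$. For a map $f$ define
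\[
F_\epsilon(f)=\Big(f(x^j),\ \Big[\int_0^1Df(x^j+s\epsilon e_a)\,e_a\ud s\Big]_{a\le d}\Big)_{j\le m}.
\]
For $\epsilon>0$, the equation $F_\epsilon(\phi_1)=F_\epsilon(g)$ says that the training loss is zero. For $\epsilon=0$, $F_0(\phi_1)$ is the endpoint of $\Gamma(A)$. Let $\cB'\subset O$ be a ball about $F_0(g)$.

Since $\pi_1GL^+(d)=\mathbb Z/2$, there are $2^m$ pairwise non-homotopic paths in $O$ from $(x^j,I)_j$ to $F_0(g)$. They remain non-homotopic when the endpoint may move in the contractible set $\cB'$. By Lemma~\ref{lem:steer}(ii), each class is realized by regular weights. Let $R$ exceed their norms.

The map $(\epsilon,A)\mapsto F_\epsilon(\phi_1)-F_\epsilon(g)$ is $C^1$. For small $\epsilon$, the implicit function theorem gives nearby weights at which it vanishes and has surjective derivative in $A$. This is (b). If $\|A\|\le R$ and the loss is zero, the bound on $D^2\phi_1$ gives $F_0(\phi_1)=F_0(g)+O(\epsilon)$. This is (a), for small $\epsilon$.

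Fix such an $\epsilon$, and let $b$ be given by Lemma~\ref{lem:sep}. By surjectivity, (b) persists under small changes of the inputs and labels. The loss is continuous in the data, uniformly over $\|A\|\le R$, so $b/2$ serves for all nearby data. The lemma gives $2^m$ local minima. \qed

\subsection{Proof of Theorem~\ref{thm:emb}}\label{app:emb}

Let $O$ be the open subset of $C^1(S,\R^d)$ consisting of the embeddings. Let $\cB'\subset O$ be a ball about $g$, and put $\Gamma(A)_t=\phi_t|_S$. The continuity required in Lemma~\ref{lem:sep} is~\eqref{eq:weak}.

Paths and homotopies in $O$ can be smoothed. So the classes of paths from the inclusion to $\cB'$ are in bijection with $\pi_1\Emb(S)$, and each contains a smooth isotopy ending at $g$. The velocity of such an isotopy extends to a smooth, compactly supported, time-dependent vector field on $\R^d$. For this kernel the fields $B\Phi$ are those of Sobolev class $H^s$, so the extension equals $A_t\Phi$ for some $A\in L^2$. Choose $n$ classes, and let $R$ exceed the norms of these representatives. This gives (b).

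There is $\epsilon>0$ such that $\phi_1|_S\in\cB'$ whenever $\|A\|\le R$ and $\phi_1=g$ on an $\epsilon$-dense subset of $S$. Otherwise, take counterexamples with $\epsilon\to0$ and pass to a weak limit. By~\eqref{eq:weak} the limit has $\phi_1|_S=g$ and the convergence is in $C^1$, which is a contradiction. This gives (a), and Lemma~\ref{lem:sep} yields $n$ local minima.

Finally, let $\cB_0\subset O$ be a ball about the inclusion. If $g$ is $C^\infty$-close to the inclusion, it is the restriction of $\mathrm{id}+f$ for a small field $f$ supported in a fixed compact set. The isotopy $\mathrm{id}+tf$ is generated by weights $A^0$ of small norm and zero loss. Every global minimizer satisfies $\|A\|\le\|A^0\|$, so its whole path stays in $\cB_0$. Choose $\cB'\subset\cB_0$. Since $\cB_0$ is convex, all global minimizers lie in one class. \qed

\end{document}
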